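# A Polynomial-Time Approximation Scheme for Outlier Removal in Smooth Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting a smooth function to scattered data is a basic task in analysis and in learning. Fefferman and Klartag showed how to compute an interpolant whose $C^m(\mathbb R^n)$ norm has the least possible order of magnitude. We consider data in which an adversary has corrupted $k$ values, so that some points must be discarded. An algorithm of Fefferman (2009) recovers the optimal order of magnitude after discarding $Ck$ points, where $C$ is a large constant depending on $m$ and $n$. We show that $(1+\varepsilon)k$ points suffice, in polynomial time, for all fixed $m$, $n$ and $\varepsilon>0$. The exponent of the running time does not depend on $\varepsilon$, and nothing is assumed about the positions of the points or the fraction of outliers. The proof builds on the use of small bases and subsampling in robust Mahalanobis metric learning.

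## 1 Introduction

Smooth interpolation of finite data is the computational form of Whitney's extension problem [17]. Fix integers $m,n\ge1$, and let $\|F\|=\max_{|\alpha|\le m}\sup|\partial^\alpha F|$ for $F\in C^m(\mathbb R^n)$. The input consists of a set $E\subset\mathbb R^n$ of $N$ points, values $f:E\to\mathbb R$, and tolerances $\sigma:E\to[0,\infty)$. For $S\subseteq E$, let $\|f\|_S$ be the infimum of all $M$ for which some $F$ satisfies
$$\|F\|\le M\qquad\text{and}\qquad |F(x)-f(x)|\le M\sigma(x)\quad\text{for all }x\in S.$$
The case $\sigma=0$ is exact interpolation.

One corrupted value can make $\|f\|_E$ arbitrarily large. Fefferman [8] therefore asked which points should be discarded, and how far the order of magnitude of the norm can be reduced as a function of their number. The benchmark is
$$\mathrm{OPT}_k=\min_{|Z|\le k}\|f\|_{E\setminus Z}.$$
His algorithm reaches norm $O(\mathrm{OPT}_k)$, but it may discard $C(m,n)\,k$ points. This guarantee is empty once a fraction $1/C(m,n)$ of the data is corrupted. To our knowledge, it was open whether the factor in the number of points can be brought close to one, or even made independent of $m$ and $n$.

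### 1.1 Our Contribution

We show that the factor can be made arbitrarily close to one. Throughout, the constants $C,c$ and those hidden in $O(\cdot)$ depend only on $m$ and $n$, and $0<\varepsilon\le1/2$. We use a real RAM that can draw random reals, solve semialgebraic problems of constant size, and build compressed quadtrees.

**Theorem 1.1.** *There is a randomized algorithm which, given $E,f,\sigma,k$ and $\varepsilon$, runs in time $2^{\varepsilon^{-O(1)}}N^{O(1)}$ and with high probability outputs $Z\subseteq E$ such that*
$$|Z|\le(1+\varepsilon)k\qquad\text{and}\qquad\|f\|_{E\setminus Z}\le\varepsilon^{-O(1)}\,\mathrm{OPT}_k.$$

If we measure the accuracy, meaning the fraction of points that are fitted, the loss in the norm does not depend on $\varepsilon$.

**Theorem 1.2.** *Within the same time bound one can find, with high probability, a set $Z$ with $|Z|\le k+\varepsilon N$ and $\|f\|_{E\setminus Z}\le C\cdot\mathrm{OPT}_k$.*

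An interpolant of the remaining points can then be computed by [9].

Our starting point is the algorithm of Ihara Centurion, Mohammadi, Sgherzi and Sidiropoulos [15] for learning a Mahalanobis metric from corrupted labels. They observe that an unknown ellipsoid in fixed dimension is determined by a small basis of constraints. Solving random subsamples then gives a short list of candidates, one of which violates nearly the fewest constraints.

A smooth function is not determined by a bounded number of constraints. However, its possible Taylor polynomials at one point are described by a norm on a space of fixed dimension. We learn this norm at every data point by subsampling, and obtain $\mathrm{polylog}\,N$ candidates per point.

The candidates must then be chosen consistently. Each point takes part in $O(\log N)$ consistency checks, and a direct dynamic program over these takes quasi-polynomial time. We show that a vote among the candidates settles all but $O(\varepsilon^{-1}\log(\varepsilon^{-1}\log N))$ checks of a typical point, which makes the dynamic program polynomial. This proves Theorem 1.2. For Theorem 1.1 we first confine the outliers to a set of $\varepsilon^{-O(1)}k$ points.

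### 1.2 Related Work

The closest earlier result is that of Fefferman [8]. It rests on the finiteness principle [6], which says that a large norm is always witnessed by a bounded number of points. Discarding whole witnesses loses a factor equal to their size, and this size is exponential in $n$ already for $m=2$ [2]. Algorithms for data without outliers have been developed in several directions, including nearly optimal norms [7] and range restrictions [10].

Subsampling for LP-type problems goes back to Clarkson [5]; see [13, 14]. Our candidates are sampled versions of the iterated convex sets of Fefferman and Klartag [9], and we compare them by an interleaving distance, as in [4]. The vote is a form of the halving algorithm [16]. We also use the shifted grids of Chan [3], and dynamic programming over a shifted grid in the manner of [1, 12]. The induction in Section 4 is in the spirit of the proofs of the finiteness principle in [6, 11].

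### 1.3 Organization

Section 2 describes the local constraints and their bases. Section 3 proves Theorem 1.2. Section 4 proves Theorem 1.1.

## 2 The LP-Type Structure of Smooth Interpolation

We first recall two facts about bases of convex constraints, and then apply them to Taylor polynomials.

### 2.1 Bases and Subsampling

A *body* is a compact convex set that is symmetric about the origin. It may have empty interior. Up to a constant dilation, intersections of bodies behave like an LP-type problem of bounded combinatorial dimension.

**Lemma 2.1.** *Every nonempty finite family of bodies $K_i\subset\mathbb R^d$ has a subfamily of at most $2d$ members, called a basis, whose intersection lies in $d\cdot\bigcap_iK_i$.*

*Proof.* Choose at most $d$ members whose spans intersect in $V=\bigcap_i\operatorname{span}K_i$. Each $K_i\cap V$ is the unit ball of a norm on $V$. From the union of the dual unit balls, choose a linear basis of $V^*$ whose determinant has maximum absolute value, and add the members that contribute to it. By Cramer's rule, every functional in the union is a combination of the chosen ones with coefficients in $[-1,1]$. It is therefore bounded by $d$ on the intersection of the chosen members. ∎

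**Lemma 2.2.** *Draw $s\ge1$ members independently and uniformly from a family of $w$ bodies in $\mathbb R^d$, and let $I$ be their intersection. The expected number of members $K$ with $I\not\subseteq dK$ is at most $2dw/(s+1)$.*

*Proof.* Draw $s+1$ members and fix a basis of them. If a draw $K$ is outside this basis, then $dK$ contains the intersection of the other $s$ draws. By symmetry, the last draw fails to have this property with probability at most $2d/(s+1)$. ∎

### 2.2 Jets

Distances in $\mathbb R^n$ are measured in $\ell_\infty$, and $\mathrm{ball}(x,r)$ is closed. Let $\mathcal P$ be the space of polynomials of degree at most $m-1$, and let $D=\dim\mathcal P$. The *jet* $J_xF\in\mathcal P$ is the Taylor polynomial of $F$ at $x$. For $r\ge0$ put
$$B_{x,r}=\{P\in\mathcal P:\ |\partial^\alpha P(x)|\le r^{m-|\alpha|}\text{ for all }|\alpha|<m\}.$$
For $r>0$, let $|\cdot|_{x,r}$ be the norm with this unit ball. The definition and Taylor's theorem give a constant $\gamma\ge1$ such that:

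* **(J1) Scaling.** $\lambda^mB_{x,r}\subseteq B_{x,\lambda r}\subseteq\lambda B_{x,r}$ for $0\le\lambda\le1$.
* **(J2) Translation.** $B_{y,r}\subseteq\gamma B_{x,r}$ if $|x-y|\le r$.
* **(J3) Compatibility.** $J_xF-J_yF\in\gamma\|F\|\,B_{x,|x-y|}$.

Whitney's theorem [17] is the converse for finite sets. If $P_x\in B_{x,1}$ and $P_x-P_y\in B_{x,|x-y|}$ for all $x,y$ in the set, then some $F$ with $\|F\|\le C$ has $J_xF=P_x$ for all these $x$. We also need the finiteness principle.

**Theorem 2.3** (Fefferman [6]). *There is a constant $k^\#=k^\#(m,n)$ such that, for all finite data, $\|f\|_S\le C\max\{\|f\|_T:T\subseteq S,\ |T|\le k^\#\}$.*

We call a set of at most $k^\#$ points a *tuple*. The next lemma is the usual patching argument.

**Lemma 2.4.** *Let $T\subset\mathbb R^n$ be finite and nonempty. Suppose that $\|F_x\|\le1$ and $J_xF_x-J_yF_y\in B_{x,|x-y|}$ for all $x,y\in T$. Then there is $F$ with $\|F\|\le C$ such that $F(x)=F_x(x)$ on $T$, and $F(z)$ is a convex combination of the values $F_x(z)$ for every $z\in\mathbb R^n$.*

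*Proof.* We may assume $|T|\ge2$. Let $\rho(z)$ be the distance from $z$ to its second nearest point of $T$. This function is $1$-Lipschitz and bounded away from zero. Hence there is a smooth partition of unity $\theta_\nu\ge0$ of bounded overlap, with $\theta_\nu$ supported in $\mathrm{ball}(z_\nu,\rho(z_\nu)/10)$ and $|\partial^\alpha\theta_\nu|\le C\rho^{-|\alpha|}$. Let $x_\nu\in T$ be nearest to $z_\nu$, and put $F=\sum_\nu\theta_\nu F_{x_\nu}$.

A point of $T$ in the support of $\theta_\nu$ must equal $x_\nu$, so $F(x)=F_x(x)$. If $z$ lies in the supports of $\theta_\nu$ and $\theta_\mu$, then
$$|\partial^\alpha(F_{x_\nu}-F_{x_\mu})(z)|\le C\min\{1,\rho(z)^{m-|\alpha|}\}\qquad(|\alpha|\le m).$$
The product rule applied to $F=F_{x_\mu}+\sum_\nu\theta_\nu(F_{x_\nu}-F_{x_\mu})$ gives $\|F\|\le C$. ∎

### 2.3 The Constraints at One Point

For $x\in E$ and $S\subseteq E$, define
$$K_x(S)=\{(t,J_xF):\ |t|\le1,\ \|F\|\le1,\ |F-tf|\le\sigma\text{ on }S\}\subset\mathbb R\times\mathcal P.$$
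The extra coordinate makes this convex set symmetric. We identify $\mathcal P$ with the subspace $t=0$, and write $\Omega_x(S)=K_x(S)\cap\mathcal P$.

For a tuple $T$, let $\widetilde K_x(T)$ consist of the pairs $(t,P_x)$ with $|t|\le1$ that extend to a family $(P_y)_{y\in T\cup\{x\}}$ satisfying $P_y\in B_{y,1}$ and $P_y-P_z\in\gamma B_{y,|y-z|}$, and also $|P_y(y)-tf(y)|\le\sigma(y)$ for $y\in T$. For general $S$, let $\widetilde K_x(S)$ be the intersection over all tuples $T\subseteq S$, and put $\widetilde\Omega_x(S)=\widetilde K_x(S)\cap\mathcal P$. These are polytopes of fixed dimension, computable in polynomial time.

**Lemma 2.5.** *We have $K_x(S)\subseteq\widetilde K_x(S)\subseteq CK_x(S)$. Moreover, some $T_0\subseteq S$ with $|T_0|\le2Dk^\#$ satisfies $\widetilde\Omega_x(T_0)\subseteq D\,\widetilde\Omega_x(S)$.*

*Proof.* The first inclusion follows from (J3). For the second, let $(t,P)\in\widetilde K_x(S)$. Fix a set $X_0$ of $D$ nonzero points on which no nonzero member of $\mathcal P$ vanishes identically. For small $r>0$, extend the data $(tf,\sigma)$ on $S$ by the points $x+rX_0$, with values given by $P$ and tolerance $r^m$.

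By Whitney's and Taylor's theorems, every tuple of the extended data has norm at most $C$. Theorem 2.3 gives a function $F$ with $(t,J_xF)\in CK_x(S)$ and $|F-P|\le Cr^m$ on $x+rX_0$. Thus $J_xF-P\in CB_{x,r}$. Letting $r\to0$ puts $(t,P)$ in the closure of $CK_x(S)$. That closure lies in $2CK_x(S)$, because the set is convex and symmetric.

The last assertion is Lemma 2.1, applied to the bodies $\widetilde\Omega_x(T)$ of all tuples $T\subseteq S$. ∎

## 3 An Approximation Scheme for the Accuracy

We prove a slightly more general statement, in which only the points of a given set $U$ may be discarded.

**Proposition 3.1.** *Let $E$ be the disjoint union of $W$ and $U$, with $\|f\|_W\le1$. In time $2^{\varepsilon^{-O(1)}}N^{O(1)}$ one can compute $Z\subseteq U$ with $\|f\|_{E\setminus Z}\le C$. If some $Z^*\subseteq U$ has $\|f\|_{E\setminus Z^*}<1$, then $|Z|\le|Z^*|+\varepsilon|U|$ with high probability.*

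Put $u=|U|$, and assume $N\ge4$. When $Z^*$ exists, fix $F^*$ with $\|F^*\|\le1$ and $|F^*-f|\le\sigma$ on $E\setminus Z^*$. The steps of the algorithm are listed here and defined below.

> **Algorithm 1.** Discarding outliers up to an additive error.
> 1. Cover the pairs of $U$ by stars.
> 2. Subsample each star, and build a list of labels for each point.
> 3. Choose a randomly shifted grid.
> 4. Find a sparse marking of the stars that certifies the most points.
> 5. Return the points of $U$ that are not certified.

### 3.1 Stars

Let $q=2n+1$ and $\Delta>q\operatorname{diam}U$. Consider $q$ dyadic grids with cells of sides $\Delta,\Delta/2,\dots$, where grid $j$ is shifted by $j\Delta/q$ in every coordinate.

Any distinct $x,y\in U$ share a cell of side at most $2q|x-y|$ in some grid. To see this, consider the side $\delta\in(q|x-y|,2q|x-y|]$. Since $q$ is odd, the walls of the $q$ grids at this level are distinct and spaced $\delta/q$ apart in each coordinate. So at most $n$ grids separate $x$ from $y$.

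A *cluster* of a grid is the intersection of $U$ with a cell. Fix a grid and an integer $i\ge1$, and consider the clusters with size in $[2^i,2^{i+1})$. The maximal ones are disjoint. Those inside one maximal cluster $X$ intersect pairwise, so they form a chain. We call $X$ a *star*, and the smallest member $H$ of the chain its *core*. Fix a *center* $c_X\in H$, and put $r_{X,x}=\operatorname{diam}(H\cup\{x\})$ for $x\in X$. The following properties hold.

* **(S1)** The stars of one grid form a laminar family. Each point lies in at most $\log_2N$ of them, and always $|H|>|X|/2$.
* **(S2)** Any distinct $x,y\in U$ lie in a star $X$ with $r_{X,x},r_{X,y}\le2q|x-y|$.

For (S2), take the star whose chain contains the cluster of the shared cell.

### 3.2 Short Lists of Labels

Let $\ell=12k^\#$. A *label* is a sequence $a=(a^0\supseteq a^1\supseteq\dots\supseteq a^\ell)$ of bodies in $\mathbb R\times\mathcal P$. Fix a sufficiently large constant $\Gamma\ge\gamma^2$. Let $\delta_{x,r}(a,b)$ be the least integer $i\ge0$ such that, for all $0\le j\le\ell-i$,
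$$a^{j+i}+B_{x,r}\subseteq\Gamma^i(b^j+B_{x,r})\qquad\text{and}\qquad b^{j+i}+B_{x,r}\subseteq\Gamma^i(a^j+B_{x,r}).$$
These inclusions then hold for every larger $i$ as well.

The function $\delta_{x,r}$ is a pseudometric. It is nonincreasing in $r$, since a larger box $B_{x,r'}$ is the sum of $B_{x,r}$ and another box. By (J2),
$$\delta_{y,r}\le\delta_{x,r}+1\qquad\text{whenever }|x-y|\le r.\tag{1}$$
A label $a$ is *admissible at $x$* if $a^0=\widetilde K_x(W\cup\{x\})$ and $a^\ell$ contains a point with $t=1$.

**Lemma 3.2.** *For any integer $s\ge1$, one can compute random lists $L_x$, for $x\in U$, of at most $\Lambda=(s\log N)^{O(1)}$ labels each, in time $(sN)^{O(1)}$. If $Z^*$ exists, then there are labels $a_x\in L_x$, and a set of bad points of expected size $O(u\log N/s)$, such that:*

1. *$a_x$ is admissible at $x$ for every $x\in U\setminus Z^*$;*
2. *$\delta_{x,|x-y|}(a_x,a_y)\le1$ whenever neither $x$ nor $y$ is bad.*

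*Proof.* Let $d=D+1$, and write $B_{X,y}=\gamma B_{c_X,r_{X,y}}$. For every star $X$ and every $j<\ell$, draw $s$ independent uniform points of $X$.

We first define the labels $a_x$. Let $a_x^0$ be $\widetilde K_x(W)$ if $x\in Z^*$, and $\widetilde K_x(W\cup\{x\})$ otherwise. Given level $j$, proceed as follows.

* For each star $X$, let $M_X$ be the intersection of a basis of the bodies $a_y^j+B_{X,y}$, where $y$ ranges over the $j$-th sample of $X$.
* For each $x$, let $a_x^{j+1}$ be the intersection of $a_x^j$ with a basis of the bodies $M_X+B_{X,x}$, where $X$ ranges over the stars containing $x$.

By (J3) and induction, $(1,J_{c_X}F^*)\in M_X$ and $(1,J_xF^*)\in a_x^j$ at all levels. This proves the first claim.

Call $y$ *bad* if, for some $j$ and some star $X\ni y$, the intersection of all the sampled bodies is not contained in $d(a_y^j+B_{X,y})$. Level $j$ is independent of the $j$-th samples. Lemma 2.2 and (S1) therefore bound the expected number of bad points by $O(u\log N/s)$.

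Let $x\ne y$, with $y$ not bad, and let $X$ be given by (S2). Then
$$a_x^{j+1}\subseteq d(M_X+B_{X,x})\subseteq d^3(a_y^j+B_{X,y}+B_{X,x})\subseteq C(a_y^j+B_{x,|x-y|}).$$
Exchanging $x$ and $y$, and taking $\Gamma$ large enough, gives the second claim.

The algorithm does not know $Z^*$. It lists both options at level $0$, and at later levels it lists every body obtainable by choosing at most $2d$ terms in each of the two steps. If there are at most $\Lambda_j$ options per point at level $j$, then
$$\Lambda_{j+1}\le\Lambda_j\bigl(C\log N\cdot(s\Lambda_j)^{2d}\bigr)^{2d}.$$
Let $L_x$ consist of all nested sequences of options. Since $\ell$ is constant, the bounds on size and time follow. ∎

We call $a_x$ the *true label* of $x$, and call a point *good* if it is not bad. By (1), if $x\in X$ and $y$ in the core of $X$ are good, then
$$\delta_{c_X,r_{X,x}}(a_x,a_y)\le2.\tag{2}$$

### 3.3 Voting

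For every star, draw $s$ further independent uniform points of its core, called its *representatives*. A *marking* selects some stars, and assigns to each selected star $X$ a label $b_X$ from the list of one of its representatives.

Every other star receives a label by a vote. Let $X$ have core $H$, and write $\delta_X=\delta_{c_X,\operatorname{diam}H}$. For $y\in H$, let $L_y(X)$ consist of those $a\in L_y$ that satisfy $\delta_{X'}(a,b_{X'})\le2$ for every marked star $X'\supsetneq X$ of the same grid whose core contains $y$. Define
$$\mathrm{vote}_X(b)=\sum_{y\in H}\frac{|\{a\in L_y(X):\delta_X(a,b)\le2\}|}{|L_y(X)|},$$
where an empty list contributes zero. The *winner* of $X$ is the label in $\bigcup_{y\in H}L_y$ with the largest vote, with ties broken by a fixed order. If $X$ is unmarked, let $b_X$ be its winner.

A point $x\in U$ is *certified* if some label $a\in L_x$, admissible at $x$, satisfies
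$$\delta_{c_X,r_{X,x}}(a,b_X)\le6\qquad\text{for all stars }X\ni x.$$
Whether $x$ is certified depends only on the marks of the stars containing $x$.

**Lemma 3.3.** *For every marking, the set $S$ of certified points satisfies $\|f\|_{W\cup S}\le C$.*

*Proof.* By Theorem 2.3 and the assumption on $W$, it suffices to bound $\|f\|_{W\cup T}$ for every nonempty tuple $T\subseteq S$. Let $\hat a_x$ be a label certifying $x$. By (S2) and the triangle inequality, any distinct $x,y\in T$ satisfy $\delta_{z,r}(\hat a_x,\hat a_y)\le12$ for some $z,r$ with $|x-z|\le r\le2q|x-y|$. Hence
$$\hat a_x^{\,j+12}\subseteq C\bigl(\hat a_y^{\,j}+B_{x,|x-y|}\bigr)\qquad(0\le j\le\ell-12).\tag{3}$$

Root a minimum spanning tree of $T$, and choose a point $(1,P)$ in level $\ell$ of the label of the root. Apply (3) down the tree, losing twelve levels per edge. The depth is less than $k^\#$, and the boxes lie in the subspace $t=0$. We obtain points $(1,P_x)\in C\hat a_x^0$ for all $x\in T$, with $P_x-P_y\in CB_{x,|x-y|}$ along every edge.

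The tree path between any $x,y\in T$ has fewer than $k^\#$ edges, each of length at most $|x-y|$. So $P_x-P_y\in CB_{x,|x-y|}$ holds for all pairs.

By Lemma 2.5, there are functions $F_x$ with $J_xF_x=P_x$, $\|F_x\|\le C$, and $|F_x-f|\le C\sigma$ on $W\cup\{x\}$. Lemma 2.4 combines them into one function that satisfies these two bounds, with a larger constant, on $W\cup T$. ∎

Few marks are needed, because every wrong vote shortens the lists of the voters.

**Lemma 3.4.** *Suppose that $Z^*$ exists, and let $h\ge1$ be an integer. There is a marking in which every point lies in at most $h$ marked stars of each grid, and the expected number of uncertified points of $U\setminus Z^*$ is*
$$O\left(\frac{u\log N}{s}+\frac{u\log\Lambda}{h}\right).$$

*Proof.* Call a star *lost* if more than a quarter of its core is bad, or if all its representatives are bad. More than an eighth of a star of the first kind is bad. By laminarity, the union of these stars in one grid has at most eight times as many points as there are bad points. Any other star is lost with probability at most $4^{-s}$. Thus the expected number of points that are bad or lie in a lost star is $O(u\log N/s)$.

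Process the stars of each grid from larger to smaller. For a star $X$ that is not lost, let $a$ be the true label of a good representative, and let $b$ be the winner. Mark $X$ with $a$ if $\delta_X(a,b)>4$, and otherwise leave it unmarked. In both cases (2) gives $\delta_{c_X,r_{X,x}}(a_x,b_X)\le6$ for all good $x\in X$. So every good point of $U\setminus Z^*$ outside the lost stars is certified. Also by (2), the true label of a good point $y$ belongs to every list $L_y(X)$.

Suppose that $X$ is marked, and let $H$ be its core. No label is within distance $2$ of both $a$ and $b$, so their votes sum to at most $|H|$. As $b$ is the winner, $\mathrm{vote}_X(a)\le|H|/2$.

For good $y\in H$, let $p_{X,y}>0$ be the contribution of $y$ to $\mathrm{vote}_X(a)$. This is exactly the fraction of $L_y(X)$ that survives the new mark. At least $3|H|/4$ points of $H$ are good, and therefore
$$\sum_{\text{good }y\in H}\ln\frac1{p_{X,y}}\ \ge\sum_{\text{good }y\in H}(1-p_{X,y})\ \ge\ \frac{|H|}4\ \ge\ \frac{|X|}8.$$
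For a fixed good $y$ and a fixed grid, the product of the numbers $p_{X,y}$ is at least $1/\Lambda$, since the list of $y$ never becomes empty. Summing over the marked stars of the grid gives
$$\sum_{X\text{ marked}}|X|\le8u\ln\Lambda.$$

Finally, unmark every star that is strictly contained in $h$ or more marked stars of its grid. This affects at most $8u\ln\Lambda/h$ points per grid. ∎

### 3.4 Algorithmic Implications

*Proof of Proposition 3.1.* Choose, in this order and with a sufficiently large constant,
$$s=\lceil C\log N/\varepsilon\rceil,\qquad h=\lceil C\log\Lambda/\varepsilon\rceil,\qquad L=\lceil Ch/\varepsilon\rceil.$$
Take one more dyadic grid, with top side at least $L\operatorname{diam}U$ and an independent uniform shift. A star $X$ is *cut* if no cell of this grid with side at most $L\operatorname{diam}X$ contains it. This happens with probability at most $2n/L$.

Unmark the cut stars in the marking of Lemma 3.4. This affects $O(uh/L)$ points in expectation. By Markov's inequality, with probability at least $1/2$ the resulting marking certifies all but $\varepsilon u$ points of $U\setminus Z^*$. Call it the *reference marking*.

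Form the compressed quadtree of $U$ in the new grid, with one tree per nonempty top cell. Assign each uncut star to the smallest cell containing it, which is an internal node. The *bag* of a node consists of the uncut stars that meet the node and are assigned to it or to an ancestor. The nodes whose bags contain a given star form a connected subtree. The bag of a leaf $x$ consists of all uncut stars containing $x$.

Every star in the bag of a cell $Q$ has diameter at least $\mathrm{side}(Q)/L$. If the bag is nonempty, cover $Q$ by $O(L^n)$ cells of side at most $\mathrm{side}(Q)/L$ in each of the $q$ original grids. Pick one point of $U$ from each of these cells that has one. A star of the bag contains all points of $U$ in any such cell of its own grid that it meets, so it contains a picked point. Hence a bag has $O(L^n\log N)$ stars, and the reference marking selects at most $C'L^nh$ of them, for a constant $C'$.

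Call a marking of the uncut stars *sparse* if it selects at most $C'L^nh$ stars in every bag. The number of restrictions of sparse markings to one bag is at most
$$(L^ns\Lambda\log N)^{O(L^nh)}\le2^{(\varepsilon^{-1}\log\log N)^{O(1)}}\le2^{\varepsilon^{-O(1)}}N.$$
Whether a point is certified is determined by the bag of its leaf, and can be decided in time $(N/\varepsilon)^{O(1)}$. Dynamic programming over this tree decomposition therefore finds a sparse marking that certifies the most points.

Return the uncertified points. Lemma 3.3 bounds the norm, and comparison with the reference marking bounds their number. Repeat $O(\log N)$ times and keep the smallest output. ∎

**Guessing the norm.** If $f$ has at most $k$ nonzero values, discard them. Otherwise $\mathrm{OPT}_k>0$. By Whitney's theorem, a linear program of constant size approximates the norm of any tuple within a constant factor. Theorem 2.3 then gives $N^{O(1)}$ positive candidates $M$, one of which satisfies $\mathrm{OPT}_k<M\le C\cdot\mathrm{OPT}_k$.

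*Proof of Theorem 1.2.* For each candidate $M$, apply Proposition 3.1 to $f/M$ with $W=\emptyset$. Among the outputs of size at most $k+\varepsilon N$, return the one with the smallest $M$. ∎

## 4 From Additive to Multiplicative Error

We now confine the outliers to a set whose size is proportional to $k$.

**Proposition 4.1.** *Let $k\ge1$. There is a polynomial-time algorithm that either correctly reports $\mathrm{OPT}_k\ge1$, or outputs $U\subseteq E$ with $|U|\le\varepsilon^{-O(1)}k$ and $\|f\|_{E\setminus U}\le C$. If $\mathrm{OPT}_k<1$, then some $Z\subseteq U$ satisfies $|Z|\le(1+\varepsilon)k$ and $\|f\|_{E\setminus Z}\le\varepsilon^{-O(1)}$.*

Discarding points helps by freeing directions in which a jet can move, and there are only $D$ such directions. The algorithm has $D$ rounds. Each round frees one more direction, at the largest scale at which this is cheap.

### 4.1 Free Directions

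For a symmetric convex set $\Omega\subseteq\mathcal P$, let $R_i(x,\Omega)$ be the supremum of the $r\in[0,1]$ such that $V\cap B_{x,r}\subseteq\Omega$ for some $i$-dimensional subspace $V$. By (J1),
$$R_i(x,\lambda\Omega)\le\lambda R_i(x,\Omega)\qquad(\lambda\ge1).\tag{4}$$
For $W\subseteq E$, write $R_i(x,W)=R_i(x,\Omega_x(W))$. This radius does not decrease when points are removed from $W$, and $R_0=1$.

**Lemma 4.2.** *There is a constant $c\in(0,1)$ for which the following hold.*

1. *If $|x-y|\le cR_i(x,W)$, then $R_i(y,W)\ge cR_i(x,W)$.*
2. *For every $r>0$, we have $R_i(x,W)\ge c\min\{r,\,R_i(x,W\cap\mathrm{ball}(x,r))\}$.*
3. *Let $i<D$ and $W'\subseteq W$. If $P\in\Omega_x(W')$ and $P\in\Omega_x(W)+B_{x,R_i(x,W)}$, then $P\in C\bigl(\Omega_x(W)+B_{x,R_{i+1}(x,W')}\bigr)$.*

*Proof.* For parts 1 and 3 we may assume that $r=R_i(x,W)/2$ is positive. Let $V$ be an $i$-dimensional subspace with $V\cap B_{x,r}\subseteq\Omega_x(W)$.

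*Part 1.* Choose a basis $v_j$ of $V$ inside $B_{x,r}$ with maximum determinant. Every member of $V\cap B_{x,r}$ then has coordinates in $[-1,1]$. Write $v_j=J_xG_j$, where $\|G_j\|\le1$ and $|G_j|\le\sigma$ on $W$, and define a linear map by $\Phi v_j=J_yG_j$.

For $v\in V\cap B_{x,r}$ we have $\Phi v\in D\,\Omega_y(W)$. If $c$ is small, (J1) and (J3) also give $|\Phi v-v|_{x,r}\le\gamma D|x-y|/r\le1/2$. So $\Phi$ is injective and $\Phi V\cap B_{y,r}\subseteq2\gamma D\,\Omega_y(W)$. Now apply (4).

*Part 2.* Let $\rho$ be half the minimum in the statement, and assume $\rho>0$. Choose a cutoff $0\le\chi\le1$ that is supported in $\mathrm{ball}(x,\rho)$, equals $1$ near $x$, and has $|\partial^\alpha\chi|\le C\rho^{-|\alpha|}$. If $\|G\|\le1$ and $J_xG\in B_{x,\rho}$, then $\|\chi G\|\le C$. Thus
$$\Omega_x(W\cap\mathrm{ball}(x,r))\cap B_{x,\rho}\subseteq C\,\Omega_x(W),$$
and (4) applies again.

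*Part 3.* Write $P=P_0+P_1$, with $P_0\in\Omega_x(W)$ and $|P_1|_{x,r}\le2^m$. If $P_1\in V$, we are done. Otherwise the distance from $P_1$ to $V$ in $|\cdot|_{x,\eta}$ is continuous in $\eta$ and tends to infinity as $\eta\to0$. Choose $\eta\le r$ at which it equals $2^m$.

Let $v\in V$ be a nearest point, and put $P_2=P_1-v$. Then $|v|_{x,r}\le2^{m+1}$, so $v\in C\,\Omega_x(W)$. It follows that
$$P\in C(\Omega_x(W)+B_{x,\eta})\qquad\text{and}\qquad P_2\in C\,\Omega_x(W').$$
If $v'\in V$ and $|v'+\lambda P_2|_{x,\eta}\le1$, then $|\lambda|\le2^{-m}$ and $|v'|_{x,r}\le|v'|_{x,\eta}\le2$. Hence $(V+\mathbb RP_2)\cap B_{x,\eta}\subseteq C\,\Omega_x(W')$. By (4) we get $\eta\le CR_{i+1}(x,W')$, and (J1) completes the proof. ∎

### 4.2 Confining the Outliers

*Proof of Proposition 4.1.* Approximate the norm of every tuple from below, within a constant factor. Let $U_0$ be the union of a maximal disjoint family of tuples whose estimate is at least $1$. Then $\|f\|_{E\setminus U_0}\le C$ by Theorem 2.3. If the family has more than $k$ members, report $\mathrm{OPT}_k\ge1$. Otherwise $|U_0|\le k^\#k$.

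By Lemma 2.5, there is a constant $C_1\ge1$ with $D\,\widetilde\Omega_x(S)\subseteq C_1\Omega_x(S)$ for all $x$ and $S$. Put $\kappa=c/(6C_1)$, where $c$ is from Lemma 4.2.

**One round.** For $i=0,\dots,D-1$, we construct $U_{i+1}\supseteq U_i$. Let $\beta=C(|U_i|+k)/(\varepsilon k)$, with $C$ sufficiently large.

For each $x\in U_i$ and each $T_0\subseteq E$ of size at most $2Dk^\#$, put $r=\kappa R_{i+1}(x,\widetilde\Omega_x(T_0))$. Let $Y$ be the union of a maximal disjoint family of tuples $T\subseteq E\cap\mathrm{ball}(x,3r)$ with $\widetilde\Omega_x(T_0)\not\subseteq D\,\widetilde\Omega_x(T)$. By maximality, the choice of $C_1$, and (4),
$$R_{i+1}\bigl(x,(E\cap\mathrm{ball}(x,3r))\setminus Y\bigr)\ge\frac r{\kappa C_1}=\frac{6r}c.\tag{5}$$
Call $(r,Y)$ a *pocket at $x$* if $r>0$ and $|Y|\le k^\#\beta\,|U_i\cap\mathrm{ball}(x,r)|$. If $x$ has a pocket, let $(r_x,Y_x)$ be one of largest radius.

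Scan these points in order of nonincreasing $r_x$. Select $x$ if $\mathrm{ball}(x,r_x)$ is disjoint from the balls selected earlier. Every $x$ with a pocket is then *served* by a selected $x'$ with $r_{x'}\ge r_x$ and $|x-x'|\le2r_{x'}$.

Let $U_{i+1}$ be the union of $U_i$ and the selected sets $Y_{x'}$. The selected balls are disjoint, so
$$\sum_{x'\text{ selected}}|Y_{x'}|\le k^\#\beta|U_i|.\tag{6}$$
The output is $U=U_D$. Since $D$ is constant, $|U|\le\varepsilon^{-O(1)}k$.

**The invariant.** Suppose that $\mathrm{OPT}_k<1$, witnessed by a set $Z^*$ and a function $F^*$. Let $F_0$ witness $\|f\|_{E\setminus U_0}\le C$, and put $G=F^*-F_0$. For every $x\in E$,
$$J_xG\in C\,\Omega_x(E\setminus(U_0\cup Z^*)).\tag{7}$$
For the analysis only, we construct sets $U_0\subseteq A_i\subseteq U_i$ and $Z_i\subseteq U_i$, with $|Z_i|\le i\varepsilon k/D$, such that
$$J_xG\in\varepsilon^{-O(1)}\bigl(\Omega_x(E\setminus A_i)+B_{x,R_i(x,E\setminus A_i)}\bigr)\qquad\text{for all }x\in A_i\setminus Z_i.\tag{8}$$
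We start with $A_0=U_0$ and $Z_0=\emptyset$. Then (8) holds because $R_0=1$ and $\|G\|\le C$.

Assume (8) for some $i<D$. Put $W'=E\setminus(U_i\cup Z^*)$ and $\eta(x)=R_{i+1}(x,W')$. By (7), (8) and Lemma 4.2(3),
$$J_xG\in\varepsilon^{-O(1)}\bigl(\Omega_x(E\setminus A_i)+B_{x,\eta(x)}\bigr)\qquad\text{for all }x\in A_i\setminus Z_i.\tag{9}$$

**Most points have a large pocket.** Call $x\in U_i$ *expensive* if $\eta(x)>0$ and
$$\frac{|(U_i\cup Z^*)\cap\mathrm{ball}(x,c\eta(x)/2)|}{|U_i\cap\mathrm{ball}(x,\kappa\eta(x))|}>\beta.\tag{10}$$
Fix $z$, and consider the points $x\in U_i$ with $\eta(x)>0$ and $|x-z|\le c\eta(x)/2$. Let $\eta^*$ be their largest value of $\eta$. By Lemma 4.2(1), all of them have $\eta(x)\ge c\eta^*$. They can be split into $O(1)$ groups of diameter at most $c\kappa\eta^*$. Within one group, the reciprocals of the denominators in (10) sum to at most $1$.

Summing over $z\in U_i\cup Z^*$, the ratios in (10) add up to $O(|U_i|+k)$. By the choice of $\beta$, at most $\varepsilon k/(2D)$ points are expensive.

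Suppose that $\eta(x)>0$ and $x$ is not expensive. Take the set $T_0$ that Lemma 2.5 gives for $W'$. Then $\Omega_x(W')\subseteq\widetilde\Omega_x(T_0)\subseteq C_1\Omega_x(W')$, so the corresponding radius satisfies $\kappa\eta(x)\le r\le c\eta(x)/6$. Every tuple $T\subseteq W'$ has $\widetilde\Omega_x(T_0)\subseteq D\,\widetilde\Omega_x(T)$. Hence every tuple used in $Y$ meets $U_i\cup Z^*$, and $|Y|$ is at most $k^\#$ times the numerator in (10). So $(r,Y)$ is a pocket, and
$$r_x\ge\kappa\eta(x).\tag{11}$$

**Restoring the invariant.** Call a selected point $x'$ *used* if it serves some $x\in A_i\setminus Z_i$ that is not expensive and has $\eta(x)>0$. Let $p=\lceil2Dk^\#\beta(|U_i|+1)/(\varepsilon k)\rceil$, which is $\varepsilon^{-O(1)}$.

For a used $x'$, write $r=r_{x'}$, and divide the region between the radii $2r$ and $3r$ into $p$ shells of equal width. One of them, say $\rho<|y-x'|\le\rho+r/p$, contains at most $|Y_{x'}|/p$ points of $Y_{x'}$.

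Obtain $A_{i+1}$ from $A_i$ by adding $Y_{x'}\cap\mathrm{ball}(x',\rho+r/p)$ for every used $x'$. Obtain $Z_{i+1}$ from $Z_i$ by adding the expensive points and, for every used $x'$, the points of $Y_{x'}$ in the chosen shell. By (6), $|Z_{i+1}|\le|Z_i|+\varepsilon k/D$.

Let $y\in A_{i+1}\setminus Z_{i+1}$. If $y\in A_i$ and $\eta(y)=0$, then (9) gives the new invariant. Otherwise $y\in\mathrm{ball}(x',\rho)$ for some used $x'$, and
$$(E\setminus A_{i+1})\cap\mathrm{ball}(y,r/p)\subseteq(E\cap\mathrm{ball}(x',3r))\setminus Y_{x'}.$$
By (5) and parts 1 and 2 of Lemma 4.2,
$$R_{i+1}(y,E\setminus A_{i+1})\ge cr/p.\tag{12}$$
Let $x$ be a point that makes $x'$ used. Then $|x-y|\le5r$, and $\eta(x)\le r/\kappa$ by (11). Moving (9) from $x$ to $y$ by (J1)–(J3) gives
$$J_yG\in\varepsilon^{-O(1)}\bigl(\Omega_y(E\setminus A_i)+B_{y,r}\bigr).$$
Together with (12) and (J1), this proves (8) for $i+1$.

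**The last round.** For $i=D$, the box in (8) lies in $2^m\Omega_x(E\setminus A_D)$. Put $Z=Z_D\cup(Z^*\cap A_D)$, so that $Z\subseteq U$ and $|Z|\le(1+\varepsilon)k$.

For each $x\in A_D\setminus Z$, there is a function $G_x$ with $J_xG_x=J_xG$, $\|G_x\|\le\varepsilon^{-O(1)}$, and $|G_x|\le\varepsilon^{-O(1)}\sigma$ on $E\setminus A_D$. The function $F_0+G_x$ has jet $J_xF^*$ at $x$, and it is within $\varepsilon^{-O(1)}\sigma$ of $f$ on $(E\setminus A_D)\cup\{x\}$. By (J3), Lemma 2.4 applies to these functions after rescaling, and gives $\|f\|_{E\setminus Z}\le\varepsilon^{-O(1)}$. If $A_D\setminus Z$ is empty, $F_0$ itself suffices. ∎

*Proof of Theorem 1.1.* We may assume $k\ge1$ and $\mathrm{OPT}_k>0$. For each candidate $M$ from Section 3.4, apply Proposition 4.1 to $f/M$ with parameter $\varepsilon/2$. Skip $M$ if no set $U$ is produced, and record the output $\emptyset$ if $U$ is empty.

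Otherwise, let $M'=\varepsilon^{-O(1)}$ exceed both norm bounds of that proposition. Apply Proposition 3.1 to $f/(MM')$, with $W=E\setminus U$ and error parameter $\min\{1/2,\ \varepsilon k/(2|U|)\}$. This parameter is at least $\varepsilon^{O(1)}$, which gives the running time.

Every output $Z$ satisfies $\|f\|_{E\setminus Z}\le CMM'$. For the candidate with $\mathrm{OPT}_k<M\le C\cdot\mathrm{OPT}_k$, it also satisfies $|Z|\le(1+\varepsilon)k$ with high probability. Among the outputs of at most this size, return the one with the smallest $M$. ∎

## 5 Conclusions

For all fixed $m$, $n$ and $\varepsilon$, the best order of magnitude of the $C^m$ norm with $k$ outliers can be attained in polynomial time by discarding $(1+\varepsilon)k$ points. The proof applies the subsampling method of [15] at every data point, and reconciles the resulting lists by voting.

The constants and exponents are very large, and we have not implemented the algorithm. We do not know whether the factor $\varepsilon^{-O(1)}$ in Theorem 1.1 can be replaced by a constant independent of $\varepsilon$, as in Theorem 1.2. It is also open whether the running time can be made nearly linear, and whether similar schemes exist for Sobolev norms.

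## References

[1] S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM* 45, 1998.

[2] Y. Brudnyi and P. Shvartsman. Whitney's extension problem for multivariate $C^{1,\omega}$-functions. *Trans. Amer. Math. Soc.* 353, 2001.

[3] T. M. Chan. Approximate nearest neighbor queries revisited. *Discrete Comput. Geom.* 20, 1998.

[4] F. Chazal, D. Cohen-Steiner, M. Glisse, L. Guibas and S. Oudot. Proximity of persistence modules and their diagrams. *SoCG*, 2009.

[5] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* 42, 1995.

[6] C. Fefferman. A sharp form of Whitney's extension theorem. *Ann. of Math.* 161, 2005.

[7] C. Fefferman. The $C^m$ norm of a function with prescribed jets II. *Rev. Mat. Iberoam.* 25, 2009.

[8] C. Fefferman. Fitting a $C^m$-smooth function to data III. *Ann. of Math.* 170, 427–441, 2009.

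[9] C. Fefferman and B. Klartag. Fitting a $C^m$-smooth function to data I, II. *Ann. of Math.* 169, 2009; *Rev. Mat. Iberoam.* 25, 2009.

[10] C. Fefferman, F. Jiang and G. K. Luli. $C^2$ interpolation with range restriction. arXiv:2107.08272, 2021.

[11] J. Carruth, A. Frei-Pearson, A. Israel and B. Klartag. A coordinate-free proof of the finiteness principle for Whitney's extension problem. *Rev. Mat. Iberoam.* 36, 2020.

[12] T. Erlebach, K. Jansen and E. Seidel. Polynomial-time approximation schemes for geometric intersection graphs. *SIAM J. Comput.* 34, 2005.

[13] B. Gärtner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete Comput. Geom.* 25, 2001.

[14] S. Har-Peled. *Geometric Approximation Algorithms*. American Mathematical Society, 2011.

[15] D. Ihara Centurion, N. Mohammadi, F. Sgherzi and A. Sidiropoulos. Robust Mahalanobis metric learning via geometric approximation algorithms. arXiv preprint, 2019.

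[16] N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning* 2, 1988.

[17] H. Whitney. Analytic extensions of differentiable functions defined in closed sets. *Trans. Amer. Math. Soc.* 36, 1934.
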